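# PARETO OPTIMAL ALLOCATIONS WITHOUT SEPARATION AND AN APPLICATION TO MULTI-PERIOD RISKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of a theorem of Barrieu and Scandolo. For two agents with real-valued, concave and non-satiated preference functionals on a real vector space, an allocation is Pareto optimal exactly when it solves a sup-convolution problem with a strictly positive weight. The weight is written down as an infimum and verified by two concavity inequalities, with no separation theorem and no distinction of cases. The result is then extended to finitely many agents and applied to bounded multi-period risks.

## KEYWORDS

Pareto optimality, sup-convolution, preference functional, non-satiation, multi-period risks.

## 1. INTRODUCTION

Since the work of Borch (1962) and Gerber (1978), optimal risk exchanges have usually been found by maximizing a weighted sum of the agents' utilities. For concave utilities, non-negative weights reach every Pareto optimum (see Mas-Colell, Whinston and Green (1995), Proposition 16.E.2), whereas strictly positive weights may miss some (see Che, Kim, Kojima and Ryan (2024)). Barrieu and Scandolo (2008, Theorem 3.2) showed that none is missed when two non-satiated agents share a risk in an arbitrary real vector space. This is the main theorem of their paper and the basis of their multi-period results.

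Their proof follows the standard route, which is to build a convex set of utility levels and apply a separation theorem. Related results are still obtained in this way, for instance in Ghossoub, Ren and Wang (2026, Theorem 1). The weight is then supplied by the separation theorem, whose proof is part of the cost of the argument.

We start instead from the weight itself. At a Pareto optimum, any transfer that benefits the second agent has a cost for the first one. We take the infimum of this cost per unit of benefit. With this weight, no transfer that benefits the second agent can increase the weighted sum, and one convex combination extends the conclusion to all transfers. The only fact used beyond the definitions is that a non-empty set of non-negative numbers has an infimum. Both ingredients have classical origins, in fractional programming and in the extension step of the Hahn-Banach theorem. Remark 2.3 says what is borrowed and which steps of the known arguments are removed.

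Section 2 contains the theorem, its proof and two by-products. Section 3 derives the multi-period characterization for bounded risks, and Section 4 concludes.

## 2. PARETO OPTIMALITY ON A REAL VECTOR SPACE

### 2.1. Framework and definitions

Two agents, A and B, rank the elements of a real vector space $\mathcal L$ by means of functionals $U_A,U_B:\mathcal L\to\mathbb R$. No order or topology is put on $\mathcal L$. A functional has the *Non-Satiation Property* $(\mathcal{NS})$ if it does not attain its supremum on $\mathcal L$. An aggregate risk $\hat x\in\mathcal L$ is fixed.

**Definition 2.1**

1. An *allocation* is a pair $(x^A,x^B)\in\mathcal L\times\mathcal L$ with $x^A+x^B=\hat x$.
2. It is *Pareto optimal* if no allocation $(y^A,y^B)$ satisfies $U_A(y^A)\ge U_A(x^A)$ and $U_B(y^B)\ge U_B(x^B)$ with at least one strict inequality.
3. It *solves the sup-convolution problem* ($\lambda$-SC) if it maximizes $U_A(y^A)+\lambda U_B(y^B)$ over all allocations $(y^A,y^B)$.

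### 2.2. Pareto optimal allocations

**Theorem 2.2** (Barrieu and Scandolo) *Let $U_A$ and $U_B$ be concave and satisfy $(\mathcal{NS})$. Then the Pareto optimal allocations are exactly those which solve ($\lambda$-SC) for some $\lambda>0$.*

**Proof.** Fix an allocation $(x^A,x^B)$. Every allocation has the form $(x^A+h,x^B-h)$ for a transfer $h\in\mathcal L$, from which the agents gain

$$g_A(h)\triangleq U_A(x^A+h)-U_A(x^A),\qquad g_B(h)\triangleq U_B(x^B-h)-U_B(x^B).$$

Both gains are concave and, by $(\mathcal{NS})$, each takes a strictly positive value. The allocation solves ($\lambda$-SC) if and only if $g_A+\lambda g_B\le0$ on $\mathcal L$.

*Sufficiency.* If $g_A+\lambda g_B\le 0$ with $\lambda>0$, a strict gain for either agent forces a strict loss for the other. So the allocation is Pareto optimal.

*Necessity.* The set $Q\triangleq\{g_B>0\}$ is non-empty, and $g_A\le0$ on $Q$ by Pareto optimality. Hence

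$$\lambda\triangleq\inf_{q\in Q}\frac{-g_A(q)}{g_B(q)}\tag{1}$$

belongs to $[0,\infty)$. The function $W\triangleq g_A+\lambda g_B$ is therefore concave, and (1) reads

$$\sup_{q\in Q}\frac{W(q)}{g_B(q)}=0.\tag{2}$$

In particular, $W\le0$ on $Q$.

Let $h\in\mathcal L$ and $c\triangleq1+|g_B(h)|$. For $q\in Q$, put $t\triangleq c/g_B(q)>0$ and $z\triangleq(h+tq)/(1+t)$. Concavity of $g_B$ gives

$$(1+t)\,g_B(z)\ \ge\ g_B(h)+c\ >\ 0.$$

Thus $z\in Q$, and concavity of $W$ gives

$$0\ \ge\ (1+t)\,W(z)\ \ge\ W(h)+c\,\frac{W(q)}{g_B(q)}.$$

Taking the supremum over $q$ and using (2), we get $W(h)\le0$. So $g_A+\lambda g_B\le 0$ on $\mathcal L$, and $\lambda\ne0$ because $g_A$ takes a strictly positive value. $\square$

**Remark 2.3** The proof compares with earlier arguments as follows.

i) Barrieu and Scandolo (2008) introduce three subsets of the plane, check convexity, disjointness and the existence of an interior point, and invoke the Hahn-Banach separation theorem. They then determine the signs of the coefficients, pass to a limit and exclude a zero coefficient. Here, formula (1) and two inequalities replace both the planar geometry and the separation theorem. The final use of $(\mathcal{NS})$ is theirs, and the sufficiency part is the usual one.

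ii) The separation argument can be shortened on the page by quoting the Kuhn-Tucker theorem under Slater's condition, or the theorem of the alternative of Fan, Glicksberg and Hoffman (1957). These results, however, already assert the existence of the multiplier. One may also use the frontier $v(s)=\sup\{g_A(h):g_B(h)\ge s\}$. One then has to show that $v$ is concave and finite near $0$, and that such a function has a supergradient there. None of these steps is needed above.

iii) The closest argument we know is the one-dimensional extension step of the Hahn-Banach theorem, which goes back to Helly (1912) (see also Banach (1929)). Transposed to our problem, it mixes two transfers and applies Pareto optimality to the mixture, to obtain

$$\frac{g_A(p)}{-g_B(p)}\le\frac{-g_A(q)}{g_B(q)}\qquad\text{whenever } g_B(p)<0<g_B(q).$$

One then places $\lambda$ between the two families of ratios and checks $W(h)\le 0$ according to the sign of $g_B(h)$.

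We borrow from it the idea of mixing two transfers. The difference is that we fix $\lambda$ first, make the mixture fall *inside* $Q$, and apply concavity to $W$ itself. This removes the second family of ratios, the comparison of the two families and the distinction of cases. Pareto optimality is used only once, to get $\lambda\geq0$.

iv) Passing from the optimal ratio (1) to the function $W$ is the parametric device of fractional programming, due to Jagannathan (1966) and Dinkelbach (1967). There the denominator is positive on the whole feasible set, so the device gives $W\le0$ on $Q$ only. Trade-off ratios were linked to strictly positive weights by Geoffrion (1968), whose proof relies on a theorem of the alternative.

### 2.3. Two by-products

Call an allocation *weakly Pareto optimal* if no allocation is strictly better for both agents. Write $\lambda_{AB}$ for the number (1), and $\lambda_{BA}$ for the same number with the agents interchanged.

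**Corollary 2.4** *Under the assumptions of Theorem 2.2, a weakly Pareto optimal allocation is Pareto optimal. It solves ($\mu$-SC) for a given $\mu>0$ if and only if $1/\lambda_{BA}\le\mu\le\lambda_{AB}$.*

**Proof.** The necessity part used Pareto optimality only through the inequality $g_A\le0$ on $Q$, which is weak Pareto optimality. Together with the sufficiency part, this proves the first claim.

The set of $\mu>0$ such that $g_A+\mu g_B\le0$ on $\mathcal L$ is an interval, and we have shown that it contains $\lambda_{AB}$. Dividing the inequality by $g_B$ on $Q$ shows that $\lambda_{AB}$ is its largest element. Interchanging the agents replaces $\mu$ by $1/\mu$, so its smallest element is $1/\lambda_{BA}$. $\square$

Barrieu and Scandolo mention, without proof, that their theorem extends to $m$ agents. Our argument gives this extension by the familiar device of removing one constraint at a time. An allocation is now an element of $\mathcal L^m$ whose components add up to $\hat x$, and Pareto optimality is defined as before.

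**Proposition 2.5** *Let $m\ge2$ and let $U_1,\dots,U_m:\mathcal L\to\mathbb R$ be concave and satisfy $(\mathcal{NS})$. An allocation $x$ is Pareto optimal if and only if it maximizes $\sum_i\lambda_iU_i(y^i)$ over all allocations $y$, for some $\lambda_1,\dots,\lambda_m>0$.*

**Proof.** Sufficiency is proved as before. For necessity, note that the proof of Theorem 2.2, before the step $\lambda\neq0$, only forms convex combinations. It therefore establishes the following statement:

> If $f,g$ are real-valued concave functions on a convex set $C$, the set $Q=\{y\in C:g(y)>0\}$ is non-empty and $f\le0$ on $Q$, then $f+\lambda g\le0$ on $C$ for some $\lambda\ge0$.

Let $x$ be Pareto optimal and put $g_i(y)\triangleq U_i(y^i)-U_i(x^i)$. Let $C_k$ be the convex set of allocations $y$ with $g_j(y)>0$ for all $j>k$. Then $C_m$ is the set of all allocations, and

$$C_{k-1}=\{y\in C_k:g_k(y)>0\},\qquad k=2,\dots,m.$$

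The smallest set $C_1$ is non-empty: by $(\mathcal{NS})$ we can give a strictly better risk to each agent $j\geq2$, and the remainder to agent 1. Pareto optimality gives $g_1\le0$ on $C_1$.

Set $\lambda_1=1$. For $k=2,\dots,m$ in turn, apply the statement with $C=C_k$, $f=\sum_{i<k}\lambda_ig_i$ and $g=g_k$. This yields $\lambda_k\ge0$ such that $\sum_{i\le k}\lambda_ig_i\le0$ on $C_k$. For $k=m$, this says that $x$ maximizes the weighted sum.

Finally, fix $k\ge2$. By $(\mathcal{NS})$ there is an allocation $y$ with $g_1(y)>0$ which differs from $x$ only in components $1$ and $k$. Then $g_1(y)+\lambda_kg_k(y)\le0$, so $\lambda_k\ne0$. $\square$

## 3. APPLICATION TO THE MULTI-PERIOD SETTING

We now recover the characterization for bounded risk streams (Barrieu and Scandolo (2008), Theorem 4.5).

Let $(\mathcal F_n)_{1\le n\le N}$ be a filtration on a probability space, and let $\mathcal L$ be the space of bounded adapted streams $\mathbf X=(X_1,\dots,X_N)$. For $i=A,B$, let $U_i(\mathbf X)=\mathbb Ew_i(\mathbf X)$, where $w_i:\mathbb R^N\to\mathbb R$ is concave, continuously differentiable and strictly increasing in at least one variable. Then $U_i$ is real-valued and concave. Adding $1$ to that variable shows that it satisfies $(\mathcal{NS})$.

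**Corollary 3.1** *In this setting, $(\mathbf X^A,\mathbf X^B)$ is a Pareto optimal allocation of $\mathbf X^A+\mathbf X^B$ if and only if, for some $\lambda>0$,*

$$D_n\triangleq\mathbb E\left[\frac{\partial w_A}{\partial x_n}(\mathbf X^A)-\lambda\frac{\partial w_B}{\partial x_n}(\mathbf X^B)\,\middle|\,\mathcal F_n\right]=0\quad\text{a.s.},\qquad n=1,\dots,N.$$

**Proof.** Fix $\lambda>0$, and let $W=g_A+\lambda g_B$ and $\mathbf D=(D_1,\dots,D_N)$. By Theorem 2.2, it suffices to show that $W\le0$ on $\mathcal L$ if and only if $\mathbf D=\mathbf 0$.

The gradients of $w_A$ and $w_B$ are bounded on bounded sets. Hence $\mathbf D\in\mathcal L$, and we may differentiate under the expectation. For $\mathbf H\in\mathcal L$, the concave function $\varphi(s)\triangleq W(s\mathbf H)$, $s\in\mathbb R$, satisfies $\varphi(0)=0$ and, by the tower property,

$$\varphi'(0)=\sum_{n=1}^N\mathbb E[D_nH_n].$$

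If $W\le0$, then $\varphi'(0)=0$, and the choice $\mathbf H=\mathbf D$ gives $\mathbf D=\mathbf 0$. Conversely, if $\mathbf D=\mathbf 0$, then $W(\mathbf H)=\varphi(1)\le\varphi(0)+\varphi'(0)=0$ for every $\mathbf H$. $\square$

## 4. CONCLUDING COMMENTS

We have proved the theorem of Barrieu and Scandolo under its original assumptions, from one infimum and one convex combination. Each assumption has a separate role. Non-satiation of agent B makes $Q$ non-empty, and Pareto optimality makes the weight non-negative. Concavity carries the inequality $W\le0$ from $Q$ to the whole space, and non-satiation of agent A makes the weight strictly positive.

Non-satiation cannot simply be dropped. Take $\mathcal L=\mathbb R$, $\hat x=0$, $U_A(x)=-x^2$ and $U_B(x)=x$. The allocation $(0,0)$ is Pareto optimal, but (1) gives $\lambda=0$. No weight $\mu>0$ works, since $g_A(h)+\mu g_B(h)=-h^2-\mu h$ is strictly positive for $-\mu<h<0$.
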